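# Nostalgic Adam Revisited: One convexity inequality is enough to bound the regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Nostalgic Adam (NosAdam), due to Huang, Wang and Dong, is a variant of Adam with a data-dependent regret bound. Existing proofs of such bounds split the regret into several sums and estimate the accumulated momentum separately. We prove the NosAdam bound with one scalar convexity inequality and one potential. The proof allows every momentum schedule in the original theorem, monotone or not, and gives smaller constants. The original paper states its bound twice, with a factor $1+\beta_1$ in the appendix and $\beta_1$ in the main text. We prove the first version in full. The second is false for small $\beta_1$, and we obtain it for all $\beta_1\ge 0.382$.

## 1 Introduction

Many optimizers used in deep learning average the gradients and then re-scale each coordinate. Apart from a projection, their update is

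$$
m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad x_{t+1}=x_t-m_t/h_t, \tag{1}
$$

where $g_t$ is the current gradient, $h_t$ is the vector of inverse learning rates, and operations on vectors are coordinate-wise. Adam [Kingma and Ba, 2015] takes $h_t=\sqrt{v_t}/\alpha_t$, with $v_t$ an exponential moving average of $g_t^2$. This $h_t$ may decrease, and the average regret need not vanish [Reddi et al., 2018; Heilman and Mohanty, 2026].

Huang et al. [2018] make $h_t$ non-decreasing by giving early gradients more weight in $v_t$. Their main theorem bounds the regret of the resulting method, NosAdam. Its proof has four lemmas, and most of it is spent expanding $m_t$ into past gradients and rearranging double sums.

In this paper, we show that the recursion (1) can be used just as it stands. It expresses $m_t$ as a convex combination, so convexity of the square bounds $(z-m_t)^2$ for every $z$. One value of $z$ controls the distance to the comparator, and $z=0$ controls the momentum. A weighted sum of the two telescopes.

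The complete proof consists of Lemma 3.1 and Appendix A. The other sections compare it with earlier work and deal with errors in the original statements.

## 2 Related Work

The proof of Huang et al. [2018] follows the AMSGrad analysis of Reddi et al. [2018]. Phuong and Phong [2019] found a gap in that analysis: $1/(1-\beta_{1,t})$ is replaced by $1/(1-\beta_1)$ in front of a quantity that can be negative. The same step occurs in Lemma A.3 of the NosAdam paper. Phuong and Phong repair the AMSGrad proof for two particular schedules, and modify the algorithm for general ones. The 2019 revision of Reddi et al. handles general schedules, but the coefficient of its middle term grows from $\frac{1}{2(1-\beta_1)}$ to $\frac1{(1-\beta_1)^2}$.

The closest work, and the simplest earlier analysis we know, is that of Alacaoglu et al. [2020]. It covers AMSGrad and AdamNC, the latter being NosAdam with equal weights, for constant and non-increasing schedules. The regret is decomposed into three parts, each part is estimated, and a further lemma bounds $\sum_t m_t^2/h_t$. This gives $O(\sqrt T)$ regret with constant momentum, which the theorem considered here does not give. It does not cover the arbitrary schedules that this theorem allows.

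Several of our ingredients are standard. Telescoping squared distances under a growing weight is the argument of Zinkevich [2003]. The square-root estimate in Lemma 3.1 is familiar from Auer et al. [2002] and Duchi et al. [2011], and the monotonicity assertion in that lemma is due to Huang et al. Bounding $m_t^2$ by convexity is common practice. So is putting a kinetic term in a potential; see, for example, Mai and Johansson [2020]. Our contribution is the shifted inequality (6), and its use to handle distance and momentum in one step.

## 3 Nostalgic Adam and Its Regret

We first recall the algorithm. Fix weights $b_t>0$, and put $B_t=\sum_{k\le t}b_k$ and $B_0=0$.

> **Algorithm 1** (NosAdam). **Input:** $x_1\in\mathcal F$, $m_0=v_0=0$. For $t=1,\dots,T$:
>
> 1. $g_t=\nabla f_t(x_t)$
> 2. $m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$
> 3. $v_t=\beta_{2,t}v_{t-1}+(1-\beta_{2,t})g_t^2$, where $\beta_{2,t}=B_{t-1}/B_t$
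> 4. $\hat x_{t+1}=x_t-m_t/h_t$, where $h_t=\sqrt{v_t}/\alpha_t$ and $\alpha_t=\alpha/\sqrt t$, $\alpha>0$
> 5. $x_{t+1}\in\operatorname{argmin}_{x\in\mathcal F}\sum_i h_{t,i}(x_i-\hat x_{t+1,i})^2$

Set $h_0=0$. If $h_{t,i}=0$, then $g_{k,i}=m_{k,i}=0$ for all $k\le t$, and we read $0/0$ as $0$. Write

$$
S_{t,i}=\sum_{k=1}^t b_kg_{k,i}^2,\qquad c_t=\sqrt{\frac{B_t}{t\,b_t^2}} .
$$

The next lemma contains all we need to know about the weights.

**Lemma 3.1.** *If $B_t/t$ is non-increasing, then $h_{t,i}$ is non-decreasing in $t$, and*

$$
\sum_{t=1}^T\frac{g_{t,i}^2}{h_{t,i}}\le 2\alpha\Big(\max_{t\le T}c_t\Big)\sqrt{S_{T,i}} .
$$

*Proof.* Step 3 says $B_tv_t=B_{t-1}v_{t-1}+b_tg_t^2$. Hence $h_{t,i}=\alpha^{-1}\sqrt{(t/B_t)S_{t,i}}$, which is non-decreasing. The estimate follows by summing

$$
\frac{g_{t,i}^2}{h_{t,i}}=\alpha c_t\frac{S_{t,i}-S_{t-1,i}}{\sqrt{S_{t,i}}}\le2\alpha c_t\Big(\sqrt{S_{t,i}}-\sqrt{S_{t-1,i}}\Big).\qquad\square
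$$

**Theorem 3.2 (Regret of NosAdam).** *Let $0\le\beta_{1,t}\le\beta_1<1$ for all $t$, and let $\mathcal F$ have diameter at most $D_\infty$. Suppose that*

1. *$B_t/t$ is non-increasing;*
2. *$B_t/(tb_t^2)$ is non-decreasing.*

*Then, with $K=1/(1-\beta_1)$,*

$$
R_T\le
\underbrace{\frac{D_\infty^2}{2\alpha}\sum_{i=1}^d\sqrt T\,v_{T,i}^{1/2}}_{A_T}
+\underbrace{\frac{D_\infty^2}{2(1-\beta_1)}\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_{1,t}v_{t,i}^{1/2}}{\alpha_t}}_{M_T}
+K\,\underbrace{\alpha\sum_{i=1}^d\sqrt{\frac{B_T}{T}\,\frac{\sum_{t=1}^Tb_tg_{t,i}^2}{b_T^2}}}_{Q_T}. \tag{2}
$$

*If $\beta_{1,t}$ is non-increasing in $t$, then (2) holds with $K=1$.*

The setting is online convex optimization [Zinkevich, 2003]. The set $\mathcal F\subset\mathbb R^d$ is compact and convex, its diameter is measured in $\|\cdot\|_\infty$, and the losses $f_t$ are convex and differentiable. The regret is

$$
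R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal F}\sum_{t=1}^Tf_t(x).
$$

Huang et al. also assume $\beta_{1,1}=\beta_1$ and $\|\nabla f_t\|_\infty\le G_\infty$, neither of which is needed for (2). Their conclusion is

$$
R_T\le \frac{A_T}{1-\beta_1}+M_T+L\,Q_T, \tag{3}
$$

and it appears with two different values of $L$.

* **The appendix version** (their Theorem A.1 with $p=2$, the statement their proof addresses) has $L=(1+\beta_1)/(1-\beta_1)^3$. Since $K\le L$, it follows from (2) term by term, for all admissible parameters.
* **The main-text version** has $L=\beta_1/(1-\beta_1)^3$, apparently a misprint. It follows from (2) for every schedule when $\beta_1\ge(3-\sqrt5)/2\approx0.382$, which includes the usual choice $0.9$. For non-increasing schedules it follows when $\beta_1\ge\beta_*$, where $\beta_*\approx0.318$ solves $\beta=(1-\beta)^3$. Section 5 shows that it is false for every $\beta_1<\beta_*$.

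For hyperharmonic weights and decaying momentum, we recover the rate $R_T/T=O(1/\sqrt T)$.

**Corollary 3.2.1.** *Let $b_k=k^{-\gamma}$ with $0\le\gamma<1$, let $\beta_{1,t}=\beta_1\lambda^{t-1}$ with $0<\lambda<1$, and suppose $\|g_t\|_\infty\le G_\infty$. Then*

$$
R_T\le dG_\infty\Big(\frac{D_\infty^2}{2\alpha}+\frac{\alpha}{1-\gamma}\Big)\sqrt T+\frac{dG_\infty D_\infty^2\beta_1}{2\alpha(1-\beta_1)(1-\lambda)^2}.
$$

*Proof.* Condition 1 holds because $b_k$ is non-increasing. Condition 2 is used in Appendix A only to replace $\max_{t\le T}c_t$ by $c_T$, so we may bound this maximum directly. From $B_t\le t^{1-\gamma}/(1-\gamma)$ we get $\max_{t\le T}c_t^2\le T^\gamma/(1-\gamma)$ and $S_{T,i}\le G_\infty^2T^{1-\gamma}/(1-\gamma)$. Now use $K=1$, $v_{t,i}\le G_\infty^2$ and $\sum_t\sqrt t\,\lambda^{t-1}\le(1-\lambda)^{-2}$. $\square$

## 4 Why Is One Inequality Enough?

In this section, we explain which steps of the earlier proofs disappear. Consider one coordinate, and let $z=h_t(x_t-x^*)$ for a comparator $x^*$.

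Expanding $(z-m_t)^2$ produces the gradient term $-2(1-\beta_{1,t})zg_t$. The standard proof therefore divides by $1-\beta_{1,t}$. This puts the weights $h_t/(1-\beta_{1,t})$ on the squared distances. These weights need not be monotone, which causes the gap described in Section 2.

We instead write

$$
z-m_t=(1-\beta_{1,t})\Big(\frac{z}{1-\beta_{1,t}}-g_t\Big)+\beta_{1,t}(-m_{t-1})
$$

and apply convexity. The gradient term is now exactly $-2zg_t$, whatever the schedule, and there is no cross term between $z$ and $m_{t-1}$. The coefficient of $z^2$ exceeds $1$ by $\beta_{1,t}/(1-\beta_{1,t})$, which gives the term $M_T$ already present in the theorem.

What remains is a multiple of $m_{t-1}^2$. The same inequality at $z=0$ lets the potential absorb it. Thus the sum $\sum_tm_t^2/h_t$, which needs its own lemma both in Huang et al. and in Alacaoglu et al., never has to be estimated. The three-part decomposition of Alacaoglu et al. also disappears, together with their estimates for the movement $x_t-x_{t-1}$ and for the boundary term at time $T$.

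## 5 Examples

Two examples show why the main-text version of (3) has to be corrected. Both use $\mathcal F=[0,1]$, $x_1=1$ and $b_t=1$, and satisfy all the original hypotheses.

**A single round.** Take $T=1$, $f_1(x)=x$, $\alpha=2$ and $\beta_{1,1}=\beta_1=0.1$. Then $R_1=1$. With $L=\beta_1/(1-\beta_1)^3$, the right side of (3) is $\frac5{18}+\frac1{36}+\frac{200}{729}<0.58$.

**Oscillating losses.** Fix any $\beta_1\in[0,1)$, and let $\beta_{1,1}=\beta_1$ and $\beta_{1,t}=0$ for $t\ge2$. Put $f_t(x)=x$ if $x_t\ge\frac12$, and $f_t(x)=-x$ otherwise. The algorithm is deterministic, so this sequence can be fixed in advance.

Here $v_t=1$. Once $t\ge2$ and $\alpha_t\le\frac12$, the projection is inactive, and

$$
|x_t-\tfrac12|+|x_{t+1}-\tfrac12|\ge|x_{t+1}-x_t|=\alpha/\sqrt t .
$$

Comparison with the point $\frac12$ gives $R_T\ge\sum_{t\le T}|x_t-\frac12|\ge\alpha\sqrt T-O(1)$ as $T\to\infty$. The right side of (3) equals

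$$
\Big(\frac1{2\alpha(1-\beta_1)}+L\alpha\Big)\sqrt T+O(1).
$$

If $L<1$, then (3) fails on taking $\alpha$ large and then $T$ large. So the main-text version is false for every $\beta_1<\beta_*$. The same comparison shows that $K=1$ is optimal for the class of non-increasing schedules.

## 6 Discussion

We proved the NosAdam regret bound from convexity of the square, one potential and the usual square-root estimate. The argument also closes the gap in the original proof without enlarging its constants or restricting its schedules.

The potential argument does not depend on how $v_t$ is formed, provided $h_t$ is non-decreasing. Appendix B uses this to treat the $p$-th power variant of NosAdam. We have not determined the best $K$ for non-monotone schedules. In particular, for such schedules we do not decide where the misprinted coefficient is valid in the range $\beta_*\le\beta_1<(3-\sqrt5)/2$.

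## Appendix A. Convergence of NosAdam

The proof of Theorem 3.2 rests on the following fact about real numbers.

**Lemma A.1.** *Let $0\le\beta\le\rho<1$, $\kappa=\rho/(1-\rho)$ and $m=\beta u+(1-\beta)g$. For every real $z$,*

$$
2zg+(z-m)^2+\kappa m^2\le\frac{z^2}{1-\beta}+\kappa u^2+\frac{1-\beta}{1-\rho}\,g^2 . \tag{4}
$$

### Proof of Lemma A.1

We have

$$
z-m=(1-\beta)\Big(\frac z{1-\beta}-g\Big)+\beta(-u), \tag{5}
$$

so convexity of the square gives

$$
(z-m)^2\le\frac{z^2}{1-\beta}-2zg+(1-\beta)g^2+\beta u^2. \tag{6}
$$

Add to (6) its own case $z=0$, multiplied by $\kappa$. Since $1+\kappa=1/(1-\rho)$ and $(1+\kappa)\beta\le\kappa$, this gives (4). $\square$

### Proof of Theorem 3.2

Let $x^*$ minimize $\sum_{t\le T}f_t$ on $\mathcal F$, and put $y_t=x_t-x^*$. By convexity, $R_T\le\sum_t\langle g_t,y_t\rangle$. With $\kappa=\beta_1/(1-\beta_1)$, define

$$
\Phi_t=\sum_{i=1}^d\Big(h_{t,i}\,y_{t+1,i}^2+\kappa\,\frac{m_{t,i}^2}{h_{t,i}}\Big)\ge0,\qquad\Phi_0=0 .
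$$

The optimality condition in step 5 gives $\sum_ih_{t,i}(\hat x_{t+1,i}-x_{t+1,i})\,y_{t+1,i}\ge0$. Hence the projection does not increase the weighted distance to $x^*$:

$$
\sum_ih_{t,i}\,y_{t+1,i}^2\le\sum_ih_{t,i}(\hat x_{t+1,i}-x_i^*)^2=\sum_i\frac{(h_{t,i}y_{t,i}-m_{t,i})^2}{h_{t,i}} .
$$

Apply (4) to coordinate $i$ of step 2, with $\beta=\beta_{1,t}$, $\rho=\beta_1$ and $z=h_{t,i}y_{t,i}$. Divide by $h_{t,i}$ and sum over $i$; coordinates with $h_{t,i}=0$ contribute nothing. We obtain

$$
\begin{aligned}
2\langle g_t,y_t\rangle+\Phi_t
&\le\sum_i\Big[\frac{h_{t,i}\,y_{t,i}^2}{1-\beta_{1,t}}+\kappa\frac{m_{t-1,i}^2}{h_{t,i}}+K\frac{g_{t,i}^2}{h_{t,i}}\Big]\\
&\le\Phi_{t-1}+\sum_i\Big[\Big(h_{t,i}-h_{t-1,i}+\frac{\beta_{1,t}h_{t,i}}{1-\beta_1}\Big)y_{t,i}^2+K\frac{g_{t,i}^2}{h_{t,i}}\Big].
\end{aligned}\tag{7}
$$

The second line uses $h_{t,i}\ge h_{t-1,i}$ and $\frac1{1-\beta_{1,t}}\le1+\frac{\beta_{1,t}}{1-\beta_1}$. The coefficient of $y_{t,i}^2$ is non-negative, so we may replace $y_{t,i}^2$ by $D_\infty^2$. Summing over $t$ gives

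$$
R_T\le\frac{D_\infty^2}2\sum_ih_{T,i}+\frac{D_\infty^2}{2(1-\beta_1)}\sum_{t,i}\beta_{1,t}h_{t,i}+\frac K2\sum_{t,i}\frac{g_{t,i}^2}{h_{t,i}} . \tag{8}
$$

The first two terms are $A_T$ and $M_T$. Condition 2 gives $\max_{t\le T}c_t=c_T$, so by Lemma 3.1 the last term is at most $KQ_T$. This proves (2).

For a non-increasing schedule, take $\rho=\beta_{1,t}$ at step $t$, and use $\kappa_t=\beta_{1,t}/(1-\beta_{1,t})$ in place of $\kappa$ in $\Phi_t$. The first line of (7) then holds with $K=1$. The second remains valid because $m_0=0$ and $\kappa_t\le\kappa_{t-1}$ for $t\ge2$. $\square$

## Appendix B. Convergence of p-NosAdam

Huang et al. also consider, for $p>1$, the variant with $|g_t|^p$ in step 3, $h_t=v_t^{1/p}/\alpha_t$ and $\alpha_t=\alpha/t^{1/p}$. In this appendix, put

$$
S_{t,i}=\sum_{k\le t}b_k|g_{k,i}|^p,\qquad c_t=\Big(\frac{B_t}{tb_t^p}\Big)^{1/p}.
$$

Their bound has the form (3), with $A_T$ and $M_T$ the first two terms of (8), $Q_T=\alpha c_T\sum_iS_{T,i}^{1-1/p}$ and $L=(1+\beta_1)/(1-\beta_1)^3$.

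For $p\ne2$ this bound is false, because it scales incorrectly. Take $T=1$, $\mathcal F=[0,1]$, $x_1=b_1=1$, $f_1(x)=sx$ with $s>0$, and $\alpha=(1+\beta_1)/(1-\beta_1)$. The regret is $s$, and the bound is $s/2+L\alpha s^{p-1}$. It fails for large $s$ if $p<2$, and for small $s$ if $p>2$. Our proof gives the following replacement.

**Theorem B.1 (Regret of p-NosAdam).** *Let $\mathcal F$, $\beta_{1,t}$ and $K$ be as in Theorem 3.2. Suppose that $B_t/t$ is non-increasing, $c_t$ is non-decreasing and $\|g_t\|_\infty\le G_\infty$. Then (8) holds, and*

$$
\sum_{t=1}^T\frac{g_{t,i}^2}{h_{t,i}}\le\alpha c_T\cdot
\begin{cases}
\frac p{p-1}\,G_\infty^{2-p}\,S_{T,i}^{1-1/p},&1<p\le2,\\[1mm]
2^{2/p}B_T^{1-2/p}S_{T,i}^{1/p},&p>2.
\end{cases}
$$

### Proof of Theorem B.1

Drop the index $i$. The sequence $h_t=\alpha^{-1}(tS_t/B_t)^{1/p}$ is non-decreasing, so the proof of (8) applies unchanged. Also $g_t^2/h_t\le\alpha c_T\,b_tg_t^2/S_t^{1/p}$. For $0<\theta<1$,

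$$
\sum_{t=1}^T\frac{b_t|g_t|^p}{S_t^{\theta}}\le\int_0^{S_T}s^{-\theta}\,ds=\frac{S_T^{1-\theta}}{1-\theta}.
$$

If $p\le2$, use $g_t^2\le G_\infty^{2-p}|g_t|^p$ and $\theta=1/p$. If $p>2$, Hölder's inequality and $\theta=1/2$ give

$$
\sum_t\frac{b_tg_t^2}{S_t^{1/p}}\le B_T^{1-2/p}\Big(\sum_t\frac{b_t|g_t|^p}{\sqrt{S_t}}\Big)^{2/p}\le B_T^{1-2/p}\big(2\sqrt{S_T}\big)^{2/p}.\qquad\square
$$
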